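# On the best possible estimation of ruin probability in the classical risk model with known mean claim size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately ruin probabilities can be estimated from $n$ claim sizes when the safety loading is small or the horizon is long. The Poisson intensity is known. If the mean claim size is also known and the fourth moment is finite, a reweighted empirical estimator has error $O(n^{-1/2})$ simultaneously for all initial surpluses, all finite and infinite horizons, and all premium rates above a fixed positive floor. Neither a density nor the net profit condition is needed. Lower bounds for arbitrary estimators show that the known mean, the fourth moment and the premium floor are each indispensable. For loadings between 0 and 100% and horizons of at least one mean inter-claim time, we also find the minimax risk, up to constants, under a sufficiently large bound on a moment of order $p>2$. It is an explicit function of the sample size, the loading, the horizon and the precision with which the mean is known.

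Keywords: Ruin probability; Safety loading; Fourier transform; Continuity inequality; Minimax lower bound.

## 1 Introduction

Let the surplus of an insurer at time $r$ be
$$U_r=u+cr-S_r,\qquad S_r=\sum_{j=1}^{N_r}X_j.$$
Here $u\ge0$, $c>0$, $N$ is a Poisson process with known intensity, and the claims $X_j>0$ are i.i.d., independent of $N$, with law $F$ and mean $\mu$. We choose the time unit so that the intensity is one. With $\tau=\inf\{r:U_r<0\}$, put
$$\psi_F(u,t,c)=\mathbb P(\tau\le t),\qquad \psi_F(u,\infty,c)=\mathbb P(\tau<\infty).$$

Nonparametric estimators of these quantities were studied by Frees (1986), Hipp (1989), Croux and Veraverbeke (1990), Pitts (1994), Politis (2003) and Loisel et al. (2009). Zhang, Yang and Yang (2014) combined kernel smoothing with Fourier inversion. For ultimate ruin at fixed $u$ and $c$ they obtained a mean squared error $O(n^{-1})$, assuming a smooth density, a finite fourth moment and a positive margin in the net profit condition. Their Remark 4 gives the same order for a semi-parametric estimator that uses a known $\mu$.

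In such results the premium rate stays fixed as $n$ grows, and knowing $\mu$ appears to make little difference. We show that it makes a large one. When $\mu$ is known and $\mathbb EX^4<\infty$, the order $O(n^{-1})$ holds for the expected squared *supremum* of the error over all $u\ge0$, $0<t\le\infty$ and $c\ge c_0>0$, with no other assumption on $F$ (Theorem 1). We then show that this is as far as one can go.

* If $\mu$ is unknown, no estimator is consistent uniformly in the loading. Theorem 2 gives the order of the minimax risk when $\mu$ is known to a given precision, under a $p$th moment bound, $p>2$, for loadings in $[0,1]$ and $t\ge1$.
* In a neighbourhood of any $F$ with $\mathbb EX^4=\infty$, no estimator has error $O(n^{-1/2})$ uniformly in the loading, even if $\mu$ is known (Theorem 3). The fourth moment is not needed for this rate at a fixed positive loading, but it is exactly the condition for the uniform problem.
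* Without the floor $c_0$, the minimax uniform error is at least of order $\sqrt{\log\log n/n}$, even for bounded claims with known mean (Example 3).

The diffusion approximation of Iglehart (1969) suggests the role of the fourth moment, since it reduces the problem to estimating $\mathbb EX^2$. It cannot prove Theorem 1, because its error does not decrease with $n$. We use instead a continuity inequality whose constant is independent of the horizon and of $c\ge c_0$ (Proposition 1). Continuity inequalities for geometric sums and ultimate ruin are given by Kalashnikov (1997), Gordienko (2004), Gordienko and Vázquez-Ortega (2016) and Kanellopoulos (2025). We know of no earlier one that yields the parametric rate uniformly in the horizon and across the critical premium $c=\mu$. Our errors are absolute errors. For the different problem of rare events, see Huang et al. (2024) and Henkes et al. (2026).

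Section 2 introduces the estimator. Section 3 contains the upper and lower bounds, Section 4 gives examples and Section 5 concludes. The propositions and lemmas are proved in Appendices A and B.

## 2 The estimator

Let $S$ be a compound Poisson process whose Lévy measure $\nu$ is any finite measure on $(0,\infty)$ with finite first moment. Put
$$Y_r=S_r-cr,\qquad M_t=\sup_{r\le t}Y_r,\qquad \psi_\nu(u,t,c)=\mathbb P(M_t>u).$$
Let $m_1,m_2,m_3$ be the first three moments of $\nu$, let $d=c-m_1$, and define
$$\kappa(s)=\int(e^{isx}-1)\nu(dx)-ics,\qquad K_\nu(\theta)=\int(e^{-\theta x}-1+\theta x)\nu(dx).$$

We use the following classical identities; see Takács (1967) and Asmussen and Albrecher (2010). For every $c>0$ and $t<\infty$, the ballot theorem and Takács' equation give
$$g(r):=c\,\mathbb P(M_r=0)=\frac{\mathbb E(-Y_r)_+}{r},\tag{2.1}$$
$$\int_0^\infty e^{isu}\psi_\nu(u,t,c)\,du=\frac{e^{t\kappa(s)}-1}{is}+\int_0^te^{v\kappa(s)}g(t-v)\,dv.\tag{2.2}$$
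When the moments involved are finite,
$$\mathbb EM_t=\int_0^t(g(r)-d)\,dr=\int_0^t\frac{\mathbb E(Y_r)_+}{r}dr,\qquad \mathbb EM_t^2=m_2t-2d\int_0^t\mathbb EM_r\,dr.\tag{2.3}$$
For $q>0$,
$$\int_0^\infty e^{-qr}g(r)\,dr=\frac1\theta,\quad\text{where }\theta>0\text{ solves }d\theta+K_\nu(\theta)=q.\tag{2.4}$$
If $d>0$, the Pollaczek–Khinchine formula gives $\mathbb P(M_\infty=0)=d/c$ and
$$\mathbb Ee^{-\theta M_\infty}=\frac{d\theta}{d\theta+K_\nu(\theta)},\qquad \mathbb EM_\infty=\frac{m_2}{2d},\qquad \mathbb EM_\infty^2=\frac{m_3}{3d}+\frac{m_2^2}{2d^2}.\tag{2.5}$$

Let $F_{emp}$ and $\hat\mu_n$ be the empirical law and the mean of a sample $X_1,\dots,X_n$ from $F$. Suppose that, in suitable monetary units, $\mu$ is known to lie in $[1-\eta,1]$. The case $\eta=0$ is that of a known mean. Let $\tilde\mu_n$ be the point of this interval nearest to $\hat\mu_n$, and set
$$\hat\nu_n=\frac{\tilde\mu_n}{\hat\mu_n}F_{emp},\qquad \hat\psi_n=\psi_{\hat\nu_n}.\tag{2.6}$$
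The observed claims are left unchanged. The intensity, although known, is adjusted so that the expected claims per unit time agree with the information on $\mu$.

**Remark 1** For $\eta=0$, $t=\infty$ and $c>1$, (2.6) is the Pollaczek–Khinchine series with the true loading and the empirical integrated-tail law. Plug-in estimators of this type go back to Hipp (1989) and Pitts (1994). Our contribution lies in the risk bounds.

## 3 Assumptions and risk bounds

Fix $c_0\in(0,1]$ and define
$$b(t,c)=\min\Big\{\sqrt t,\ \frac1{(c-1)_+}\Big\},\qquad a_n(b)=n^{-1/2}\big(b\wedge n^{1/p}\big)^{(2-p/2)_+}.$$
Unless stated otherwise, $C$ is a positive constant, varying from line to line, that depends only on those of $p,L,c_0,B,\gamma$ that are present.

**Assumption M** $1-\eta\le\mu\le1$ and $\mathbb EX^p\le L$, where $p>2$ and $0\le\eta\le1/2$. The class of these laws is $\mathcal F(p,L,\eta)$.

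**Assumption N** For some $B\ge1$, the measures $\nu_0,\nu_1$ satisfy $\int x^2\nu_0(dx)\le B$ and
$$\int x\,\nu_j(dx)=1,\qquad \nu_j(0,\infty)\le B,\qquad \int_{(0,B]}x^2\nu_j(dx)\ge\frac1B,\qquad j=0,1.$$

For such measures put
$$\Delta(s)=\int(e^{isx}-1)(\nu_1-\nu_0)(dx),\qquad A_j(s)=\int(1-\cos sx)\nu_j(dx),$$
and let $I_k=[k/B,(k+1)/B]$ for $k\ge1$. Given $0<\gamma<1$ and $0\le\rho\le1$, define, with $0/0=0$,
$$\epsilon_0=\sup_{0<s\le1/B}\frac{|\Delta(s)|}{s^2(1+(\rho/s)^\gamma)},\qquad \epsilon_k=\sup_{s\in I_k}\frac{|\Delta(s)|}{\sqrt{A_0(s)}},\qquad \epsilon=\epsilon_0+\sum_{k\ge1}\frac{\epsilon_k}{k^2}.$$
The term $\epsilon_0$ is a variant of the Fourier metric of Gabetta et al. (1995). The denominator in $\epsilon_k$ allows us to treat lattice and nearly lattice laws.

**Proposition 1** *Suppose that Assumption N holds. For all $c\ge c_0$ and $0<t\le\infty$ with $\rho\le1/b(t,c)$,*
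$$\sup_{u\ge0}|\psi_{\nu_1}(u,t,c)-\psi_{\nu_0}(u,t,c)|\le C\epsilon.$$
*In particular, the choice $\rho=0$ covers all $t$ and all $c\ge c_0$.*

**Proposition 2** *Suppose that $\mu=1$ and $\mathbb EX^2\le L$. Let $\nu_0=F$, $\nu_1=F_{emp}/\hat\mu_n$ and $B=16L$. Then Assumption N holds on an event $\Omega$ with $\mathbb P(\Omega^c)\le C/n$, and the following bounds hold.*

*(i) If $\mathbb EX^p\le L$ with $2<p\le4$, $\gamma=2/p$ and $\rho=1/b$ with $1\le b\le\infty$, then $\mathbb E[\epsilon;\Omega]\le Ca_n(b)$. For $p=4$, also $\mathbb E[\epsilon^2;\Omega]\le C/n$.*

*(ii) If $\rho=0$, then $\mathbb E[\epsilon;\Omega]\le C(T^2n^{-1/2}+\mathbb E[X^2;X>T])$ for every $T\ge1$.*

For the lower bounds, let $\mathcal E_y$ be the exponential law with mean $y$. For $z\ge3$ and $0\le\alpha\le z^{-2}/4$ put
$$H=\mathcal E_z-(z-\tfrac12)\mathcal E_{3/2}+(z-\tfrac32)\mathcal E_{1/2},\qquad F_\alpha=\tfrac12(\mathcal E_{1/2}+\mathcal E_{3/2})+\alpha H.$$
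Each $F_\alpha$ is a mixture of exponential laws, with mean one and second moment at most 3.

**Proposition 3** *Let $1\le c\le2$, $1\le t\le\infty$ and $b=b(t,c)<\infty$. With an absolute constant $C$:*

*(i) if $3\le z\le3b$ and $0\le\alpha_0<\alpha_1\le z^{-2}/4$, then*
$$\sup_u|\psi_{F_{\alpha_1}}-\psi_{F_{\alpha_0}}|(u,t,c)\ge(\alpha_1-\alpha_0)z^2/C;$$

*(ii) if $0\le\beta\le\min\{1/2,1/b\}$, then*
$$\sup_u|\psi_{\mathcal E_1}-\psi_{\mathcal E_{1-\beta}}|(u,t,c)\ge b\beta/C.$$

For a law $F$ with mean one, let $\mathcal N(F)$ be the set of laws $G\ll F$ with mean one and $1/2\le dG/dF\le2$. Infima over $T_n$ are taken over all estimators based on $n$ claims.

**Proposition 4** *Let $F$ have mean one, and put*
$$R_n'(F)=\sup_{u\ge0,\,c>1}\ \inf_{T_n}\ \sup_{G\in\mathcal N(F)}\mathbb E_G|T_n-\psi_G(u,\infty,c)|.$$
*If $\mathbb E_FX^2=\infty$, then $R'_n(F)\ge1/48$ for all $n$. If $\mathbb E_FX^4=\infty$, then $\sqrt n\,R_n'(F)\to\infty$.*

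We now derive the main results.

**Theorem 1** *Let $p>2$ and $F\in\mathcal F(p,L,0)$, so that the mean is known. For all $n\ge1$ and $1\le b\le\infty$,*
$$\mathbb E\sup_{u\ge0,\ c\ge c_0,\ b(t,c)\le b}|\hat\psi_n-\psi_F|(u,t,c)\le Ca_n(b).\tag{3.1}$$
*If $p\ge4$, then*
$$\mathbb E\sup_{u\ge0,\ 0<t\le\infty,\ c\ge c_0}|\hat\psi_n-\psi_F|^2(u,t,c)\le\frac Cn.\tag{3.2}$$

*Proof.* For $p>4$ the class is contained in $\mathcal F(4,L,0)$, so we may assume $p\le4$. Take $\rho=1/b$, and $b=\infty$ for (3.2). The quantity $\epsilon$ does not depend on $(u,t,c)$. By Proposition 1 the supremum in (3.1) is at most $C\epsilon\mathbf 1_\Omega+\mathbf 1_{\Omega^c}$. Now apply Proposition 2(i). □

We shall use the two-point bound in the following form (Tsybakov, 2009, Chapter 2). If the Kullback–Leibler divergence of $G$ from $F$, or the larger $\chi^2$ divergence, is at most $1/(2n)$, then at any $(u,t,c)$ every estimator satisfies
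$$\max\{\mathbb E_F|T_n-\psi_F|,\ \mathbb E_G|T_n-\psi_G|\}\ge\tfrac14|\psi_F-\psi_G|.\tag{3.3}$$

**Theorem 2** *Let $p>2$, $L\ge2^p\Gamma(p+1)$, $0\le\eta\le1/2$ and $\mathcal F=\mathcal F(p,L,\eta)$. Let $n\ge1$, $1\le c\le2$, $1\le t\le\infty$ and $b=b(t,c)<\infty$. Then both*
$$\sup_{u\ge0}\inf_{T_n}\sup_{F\in\mathcal F}\mathbb E|T_n-\psi_F(u,t,c)|\qquad\text{and}\qquad\sup_{F\in\mathcal F}\mathbb E\sup_{u\ge0}|\hat\psi_n-\psi_F|(u,t,c)$$
*lie between two positive multiples, depending only on $p$ and $L$, of*
$$\frac{(b\wedge n^{1/p})^{(2-p/2)_+}}{\sqrt n}+\min\Big\{1,\ b\eta,\ \frac b{\sqrt n}\Big\}.\tag{3.4}$$

*Proof.* The first risk does not exceed the second, so we bound the second from above and the first from below.

Let $\nu^*=\mu F_{emp}/\hat\mu_n$. Take $\mu\in[1/2,1]$ as the monetary unit. Since $b(t,c/\mu)\le b$, Theorem 1 gives $\mathbb E\sup_u|\psi_{\nu^*}-\psi_F|\le Ca_n(b)$. On $\{\hat\mu_n\ge1/4\}$, whose complement has probability at most $C/n$, Lemma 5 gives
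$$\sup_u|\hat\psi_n-\psi_{\nu^*}|\le3b|\tilde\mu_n-\mu|\le3b\min\{\eta,|\hat\mu_n-\mu|\}.$$
For $t=\infty$ this follows by taking limits. The left side is also at most one, and $\mathbb E|\hat\mu_n-\mu|\le Cn^{-1/2}$. This proves the upper bound.

For the lower bound, let $y=b\wedge n^{1/p}$ if $p<4$, and $y=1$ otherwise. Put
$$z=3y,\qquad\alpha_0=z^{-p}/8,\qquad\alpha_1=\alpha_0\big(1+\sqrt{y^p/n}\big).$$
The $p$th moments of $F_{\alpha_0}$ and $F_{\alpha_1}$ are at most $\Gamma(p+1)((3/2)^p+1/4)\le L$. Their $\chi^2$ divergence is at most that of the mixing weights, which is bounded by
$$(\alpha_1-\alpha_0)^2(\alpha_0^{-1}+6z^2)\le\frac{2\alpha_0y^p}n\le\frac1{36n}.$$
Since $(\alpha_1-\alpha_0)z^2\ge a_n(b)/C$, Proposition 3(i) and (3.3) give the first term of (3.4).

Next take $\beta=\min\{\eta,1/b,1/(2\sqrt n)\}$. The laws $\mathcal E_{1-\beta}$ and $\mathcal E_1$ belong to $\mathcal F$ and have Kullback–Leibler divergence $-\log(1-\beta)-\beta\le\beta^2\le1/(4n)$. Proposition 3(ii) and (3.3) give the second term. □

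**Remark 2** The estimator does not use $p$ or $L$. The lower bound uses only mixtures of at most three exponential laws, so the smoothness assumptions of Zhang et al. (2014) cannot improve (3.4).

**Theorem 3** *Let $F$ be any claim law with mean one, and put*
$$R_n(F)=\inf_{T_n}\sup_{G\in\mathcal N(F)}\mathbb E_G\sup_{u\ge0,\ 0<t\le\infty,\ c\ge c_0}|T_n-\psi_G|(u,t,c).$$
*Then $R_n(F)\to0$ if and only if $\mathbb E_FX^2<\infty$, and $R_n(F)=O(n^{-1/2})$ if and only if $\mathbb E_FX^4<\infty$.*

*Proof.* Necessity follows from Proposition 4, since $R_n\ge R_n'$. For sufficiency, note that $dG/dF\le2$ on $\mathcal N(F)$. If $\mathbb E_FX^4<\infty$, apply Theorem 1. If $\mathbb E_FX^2<\infty$, apply Propositions 1 and 2(ii) with $T=n^{1/8}$. □

## 4 Examples

**Example 1** Let $t=\infty$ and $c=1+\rho$ with $0<\rho\le1$. By Theorem 2, the number of claims needed for a sufficiently small worst-case mean absolute error $\delta$ has the following order.

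| Information | Number of claims |
|---|---|
| $\mu\in[1/2,1]$ unknown, $p>2$ | $\delta^{-2}\rho^{-2}$ |
| $\mu$ known, $2<p<4$ | $\min\{\delta^{-2}\rho^{p-4},\ \delta^{-p/(p-2)}\}$ |
| $\mu$ known, $p\ge4$ | $\delta^{-2}$ |

At the critical premium $c=1$ and a finite horizon $t\ge1$, the same table holds with $t^{-1/2}$ in place of $\rho$.

**Example 2** The way in which the known mean is used matters. Before smoothing and truncation, the semi-parametric estimator in Remark 4 of Zhang et al. (2014) is, for $\hat\mu_n<c$,
$$\frac\mu c-\Big(1-\frac\mu c\Big)\sum_{j\ge1}\Big(\frac{\hat\mu_n}c\Big)^j\hat F_e^{*j}(u),$$
where $\hat F_e$ is the empirical integrated-tail distribution. As $u\to\infty$ this tends to $(\mu-\hat\mu_n)/(c-\hat\mu_n)$, whereas the ruin probability tends to zero for $c>\mu$. For nondegenerate claims its uniform error therefore retains the factor $(c-\mu)^{-1}$ that (3.2) removes.

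**Example 3** The floor $c_0$ cannot be dropped. Let $\mathcal B$ be the class of laws on $[1/2,2]$ with mean one. We show that, for all large $n$,
$$\inf_{T_n}\sup_{F\in\mathcal B}\mathbb E\sup_{u\ge0,\ t>0,\ c>0}|T_n-\psi_F|(u,t,c)\ge\frac1C\sqrt{\frac{\log\log n}n}.\tag{4.1}$$

Put $J=\lfloor\frac12\log_2n\rfloor$, $y_0=0$ and $y_j=n^{j-J-3}$ for $1\le j\le J$. Let $G_0$ be the law on the points $1+y_j$ with $G_0[1+y_j,\infty)=2^{-j}$. Obtain $G_j$ from $G_0$ by moving mass
$$\delta_j=\tfrac14\sqrt{2^{-j}(\log J)/n}$$
from $1+y_{j-1}$ to $1+y_j$. Then $\max_j2^j\delta_j\to0$ and $n\chi^2(G_j,G_0)\le\frac3{16}\log J$.

Fix $j\ge1$ and take $t=k=2^j$, $u=k+y_j/2$ and $c=y_1/n$. We have $k\le\sqrt n$ and $S_t-ct\le M_t\le S_t$. Hence, under any $G_l$, ruin by time $t$ occurs exactly when $N_t>k$, or when $N_t=k$ and some claim is at least $1+y_j$. Therefore
$$1-\psi_{G_l}(u,t,c)=\mathbb P(N_k<k)+\mathbb P(N_k=k)\big(1-k^{-1}-\delta_j\mathbf 1_{(l=j)}\big)^k.$$
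Since $\mathbb P(N_k=k)\ge k^{-1/2}/C$, the values for $l=j$ and $l\ne j$ differ by at least $\sqrt k\,\delta_j/C$. Thus $\psi_{G_1},\dots,\psi_{G_J}$ are pairwise at uniform distance at least $C^{-1}\sqrt{(\log J)/n}$, already on $t\le\sqrt n$.

The mean of $G_l$ lies in $[1,1+n^{-3}]$. Mixing in an atom at $1/2$ of mass at most $2n^{-3}$ makes it exactly one. This changes the law of the sample by at most $2n^{-2}$ in total variation, and the ruin probabilities with $t\le\sqrt n$ by no more. Fano's inequality (Tsybakov, 2009) shows that, for large $n$, every rule for identifying $l$ has average error probability at least $1/2$. This proves (4.1).

## 5 Concluding remarks

With a known mean and a finite fourth moment, the sample size needed for a given absolute accuracy is bounded over all surpluses, horizons and premium rates $c\ge c_0$. Since
$$\mathbb E[e^{-\delta\tau};\tau<\infty]=\int_0^\infty\delta e^{-\delta t}\psi_F(u,t,c)\,dt,$$
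the bound (3.2) also holds for the Gerber–Shiu function with constant penalty, uniformly in the discount rate $\delta>0$.

We have not determined sharp constants, and the two-sided bound of Theorem 2 does not cover negative loadings. We also do not know whether the order in (4.1) can be attained.

## A Proofs of Propositions 1–4

For two Lévy measures with first moment one, subscripts 0 and 1 distinguish the quantities of Section 2. Thus $d=c-1$, $\kappa_1-\kappa_0=\Delta$ and $\operatorname{Re}\kappa_j=-A_j$. Write
$$D_v(s)=e^{v\kappa_1(s)}-e^{v\kappa_0(s)}.$$
Every integrable random variable $Z$ satisfies $\mathbb E|Z|=\frac2\pi\int_0^\infty s^{-2}(1-\operatorname{Re}\mathbb Ee^{isZ})\,ds$. The two processes have equal means, so (2.1) gives
$$|g_1(r)-g_0(r)|\le\frac1{\pi r}\int_0^\infty\frac{|D_r(s)|}{s^2}ds.\tag{A.1}$$

**Proof of Proposition 1.** We may assume $\epsilon<\infty$. It suffices to treat $t<\infty$, because a value of $\rho$ that is admissible for $t=\infty$ is admissible for every $t$. By (2.2), the Fourier transform of $\psi_{\nu_1}-\psi_{\nu_0}$, extended by zero to $u<0$, is $\mathrm I+\mathrm{II}$, where
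$$\mathrm I=\int_0^te^{v\kappa_1}(g_1-g_0)(t-v)\,dv,\qquad \mathrm{II}=\frac{D_t}{is}+\int_0^tD_v\,g_0(t-v)\,dv.$$
We show that $\mathrm I$ is the transform of an integrable function bounded by $C\epsilon$, and that $\int_0^\infty|\mathrm{II}|\,ds\le C\epsilon$. Conjugate symmetry and Fourier inversion then give the assertion for almost every $u$. Right continuity gives it for every $u$.

*The term* I. By (A.1) and Lemma 2, applied separately for $r\le1$ and $r>1$,
$$|g_1(r)-g_0(r)|\le C\epsilon\big((1+r)^{-1/2}+\rho\big).$$
Now $\mathrm I$ is the transform of the finite signed measure $\int_0^t(g_1-g_0)(t-v)\,\mathbb P_{\nu_1}(Y_v\in\cdot)\,dv$. By Lemma 3 this measure has a density bounded in absolute value by
$$C\epsilon\Big(\sum_{0\le k\le t}(1+k)^{-1/2}(1+t-k)^{-1/2}+\rho\min\{\sqrt{1+t},1/d_+\}\Big)\le C\epsilon.$$
The last step uses $\rho\le1$ and $\rho\,b(t,c)\le1$.

*The term* II *for $0<s\le1/B$.* Put $g_*=g_0-d_+$. By (2.1), $rg_*(r)$ equals $\mathbb E(Y_r)_+$ if $d>0$, and $\mathbb E(-Y_r)_+$ if $d\le0$. In both cases
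$$0\le g_*(r)\le\mathbb E|S_r-r|/r\le\sqrt{B/r}.$$
If $d>0$, then (2.3) and (2.5) also give $\int_0^\infty g_*\le B/(2d)$. Hence $\int_0^tg_*\le Cb(t,c)$, and (B.1) yields
$$\int_0^{1/B}\Big|\int_0^tD_v\,g_*(t-v)\,dv\Big|ds\le C\epsilon\int_0^t(v^{-1/2}+\rho)\,g_*(t-v)\,dv\le C\epsilon.$$

The remaining part of $\mathrm{II}$ is
$$R=\frac{D_t}{is}+d_+\int_0^tD_v\,dv.$$
If $d\le t^{-1/2}$, then $\rho\sqrt t\le1$, and (B.1) gives $\int_0^{1/B}|R|\,ds\le C\epsilon(1+d_+\sqrt t)\le C\epsilon$.

If $d>t^{-1/2}$, then $\rho\le d$. Performing the integration in $v$, we get
$$R=D_t\,\frac{\kappa_0+isd}{is\kappa_0}-(e^{t\kappa_1}-1)\frac{d\,\Delta}{\kappa_0\kappa_1}.$$
Here $|\kappa_0+isd|\le Bs^2/2$. Since $\sin y\le y$ for $y\ge0$, we have $\operatorname{Im}\kappa_j\le-sd$. Together with Lemma 1, this gives $|\kappa_j|\ge s(d+s)/C$. Therefore, by (B.1) and $\gamma<1$,
$$\int_0^{1/B}|R|\,ds\le C\epsilon\,\frac{t^{-1/2}+\rho}d+C\epsilon\int_0^\infty\frac{d\,(1+(\rho/s)^\gamma)}{(d+s)^2}ds\le C\epsilon.$$

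*The term* II *for $s\ge1/B$.* By Lemma 4, $g_0(r)=c-c\int_0^rf$, and the distributional derivative $\sigma$ of $f\mathbf 1_{[0,t]}$ is a signed measure on $[0,t]$ with total variation at most $6B$. Two integrations by parts give $\mathrm{II}=V_1-V_0$, where
$$V_j=e^{t\kappa_j}\Big(\frac1{is}+\frac c{\kappa_j}\Big)-\frac{g_0(t)}{\kappa_j}-\frac c{\kappa_j^2}\int e^{(t-r)\kappa_j}\sigma(dr).$$
We have $|\kappa_j|\ge cs/C$ by Lemma 1, as well as $|\kappa_j+ics|\le2B$ and $0\le g_0\le c$. So the coefficients $1/(is)+c/\kappa_j$ and $c/\kappa_j^2$ are bounded by $Cs^{-2}$. These coefficients and $g_0(t)/\kappa_j$ change by at most $C|\Delta|s^{-2}$ when $j$ passes from 0 to 1. Consequently
$$|\mathrm{II}|\le\frac C{s^2}\Big(|\Delta|+|D_t|+\int|D_{t-r}|\,|\sigma|(dr)\Big).$$
By (B.2), the integral of this bound over $s\ge1/B$ is at most $C\epsilon$. □

**Proof of Proposition 2.** Since $\mathbb E[X;X>2L]\le1/2$, the Cauchy–Schwarz inequality gives $\mathbb E[X^2;X\le2L]\ge1/4$. Put
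$$\Omega=\Big\{\tfrac12\le\hat\mu_n\le2,\ \int_{(0,2L]}x^2F_{emp}(dx)\ge\tfrac18\Big\}.$$
Assumption N holds on $\Omega$, and $\mathbb P(\Omega^c)\le C/n$ by Chebyshev's inequality. We use the norm $\|\cdot\|_V$ and the variables $W(w)$ of Lemma 6.

(i) Let $\chi(y)=(e^{iy}-1-iy)/y^2$. For $y>0$ we have $|\chi(y)|\le C(1+y)^{-1}$ and $|\chi'(y)|\le C(1+y)^{-2}$. Because the first moments of $\nu_0$ and $\nu_1$ agree,
$$\frac{\Delta(s)}{s^2(1+(\rho/s)^\gamma)}=\int h_s\,w_0\,d(\nu_1-\nu_0),$$
where
$$w_0(x)=\frac{x^2}{(1+\rho x)^\gamma},\qquad h_s(x)=\chi(sx)\,\frac{(1+\rho x)^\gamma}{1+(\rho/s)^\gamma}.$$
The second factor of $h_s$ is nondecreasing in $x$ and at most $(1+sx)^\gamma$. The product rule and an integration by parts give
$$\|h_s\|_V\le C+C\int_0^\infty s(1+sx)^{\gamma-2}dx\le C.$$
Thus $\epsilon_0\le CW(w_0)$ on $\Omega$.

Since $2\gamma=4/p\ge4-p$, we have $w_0(x)^2\le x^p(x\wedge b)^{4-p}$. If $b\le n^{1/p}$ or $p=4$, Lemma 6 gives $\mathbb EW(w_0)^2\le Ca_n(b)^2$. Otherwise split $w_0$ at $T=n^{1/p}$ and apply the two bounds of Lemma 6 to the two parts:
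$$\mathbb EW(w_0)\le C\big(n^{-1/2}T^{2-p/2}+T^{2-p}\big)\le Ca_n(b).$$

For $k\ge1$, let $s_k$ minimize $A_0$ on $I_k$. By Lemma 1,
$$\epsilon_k\le\frac{|\Delta(s_k)|}{\sqrt{A_0(s_k)}}+C\sup_{0<|v|\le1}\frac{|\Delta(s_k+v)-\Delta(s_k)|}{|v|}.\tag{A.2}$$
The function $e^{is_kx}-1$ has squared $L^2(F)$ norm $2A_0(s_k)$. By Lemma 6, the first term of (A.2), restricted to $\Omega$, has second moment at most $C/n$. It vanishes almost surely if $A_0(s_k)=0$.

For the second term put $\zeta=p/2-1$ and write
$$e^{is_kx}\frac{e^{ivx}-1}v=w_k(x)\tilde h_v(x),\qquad w_k(x)=e^{is_kx}x(1+x)^\zeta,\qquad \tilde h_v(x)=\frac{e^{ivx}-1}{vx(1+x)^\zeta}.$$
For $|v|\le1$ we have $|\tilde h_v|\le1$ and $|\tilde h_v'(x)|\le C(1+x)^{-1-\zeta}$. The second term is therefore at most $CW(w_k)$ on $\Omega$, and $\mathbb E|w_k(X)|^2\le\mathbb E(1+X)^p\le C$. Hence $\mathbb E[\epsilon_k^2;\Omega]\le C/n$ uniformly in $k\ge1$. Minkowski's inequality completes (i).

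(ii) Repeat the argument with $\rho=0$ and $\zeta=1$, and split each of $w_0,w_1,\dots$ at $T$. □

**Proof of Proposition 3.** Note that $b\ge1$, $0\le d\le1/b$ and $t\ge b^2$.

(i) Write $\delta$ for the value of a quantity under $F_{\alpha_1}$ minus its value under $F_{\alpha_0}$. Put
$$\xi=(\alpha_1-\alpha_0)(z-\tfrac12)(z-\tfrac32)\ge(\alpha_1-\alpha_0)z^2/3.$$
By the definition of $H$, $\delta\mathbb E\varphi(X)$ is $\xi$ times the second divided difference of $y\mapsto\int\varphi\,d\mathcal E_y$ at $1/2,3/2,z$. It is therefore nonnegative for convex $\varphi$. It also follows that $\delta m_2=2\xi$, $\delta m_3=6(z+2)\xi$ and
$$\delta\mathbb Ee^{-\theta X}=\frac{\xi\theta^2}{(1+\theta/2)(1+3\theta/2)(1+z\theta)},\qquad\operatorname{Re}\theta\ge0.\tag{A.3}$$

Given the arrival times, $(-Y_r)_+$ and $(M_t-u)_+$ are convex in each claim. Replacing the claims one at a time, and taking limits if $t=\infty$, we obtain $\delta g\ge0$ and
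$$Q(u):=\delta\mathbb E(M_t-u)_+\ge0.$$
The function $Q$ is Lipschitz with constant $\ell=\sup_u|\delta\psi(u,t,c)|$, so $2\ell\int_0^\infty Q\ge Q(0)^2$. That is,
$$\ell\cdot\delta\mathbb EM_t^2\ge(\delta\mathbb EM_t)^2.\tag{A.4}$$

We first bound the second moments. By (2.3), $\delta\mathbb EM_r$ is nonnegative and nondecreasing in $r$, and $\delta\mathbb EM_t^2\le2\xi t$. If $b=1/d$, then by (2.3) and (2.5) the derivative of $\delta\mathbb EM_r^2$ in $r$ is $2d(\delta\mathbb EM_\infty-\delta\mathbb EM_r)\ge0$. In that case
$$\delta\mathbb EM_t^2\le\delta\mathbb EM_\infty^2\le\frac{2(z+2)\xi}d+\frac{6\xi}{d^2}.$$
Whether $b=\sqrt t$ or $b=1/d$, we conclude that
$$\delta\mathbb EM_t^2\le16\,\xi b^2.\tag{A.5}$$

For the first moments, let $\Lambda_j(\theta)=d\theta+K_{F_{\alpha_j}}(\theta)$. Here $K_{F_{\alpha_j}}(\theta)$ is the average of $\theta^2y^2/(1+\theta y)$ over the mixing law of $y$. So $\Lambda_j$ is convex and $\theta\Lambda_j'\le2\Lambda_j$. For a constant $a\ge1$ to be chosen, put $\theta_1=a/b$ and $q=\Lambda_1(\theta_1)$. Jensen's inequality, $d\le\theta_1$ and $m_2\le3$ give
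$$\frac a{2b^2}\le\frac{\theta_1^2}{1+\theta_1}\le q\le3\theta_1^2.$$
Let $\theta_0\ge\theta_1$ solve $\Lambda_0(\theta_0)=q$. By convexity,
$$\delta\Lambda(\theta_1)=\Lambda_0(\theta_0)-\Lambda_0(\theta_1)\le2q(\theta_0-\theta_1)/\theta_0.$$
The denominator in (A.3) at $\theta_1$ is at most $15a^3$. Hence (2.4) yields
$$\int_0^\infty e^{-qr}\delta g(r)\,dr=\frac1{\theta_1}-\frac1{\theta_0}\ge\frac{\delta\Lambda(\theta_1)}{2q\theta_1}\ge\frac{\xi b}{90a^4}.\tag{A.6}$$

On the other hand, $A_j(s)\ge s^2/(4+s^2)$, and (A.3) gives $|\Delta(s)|\le4\xi s^2/(4+s^2)$. By (A.1),
$$\delta g(r)\le C\xi\int_0^\infty\frac{e^{-rs^2/(4+s^2)}}{4+s^2}ds\le\frac{C\xi}{\sqrt r}.$$
The range $r>b^2$ therefore contributes at most $C\xi be^{-a/2}$ to (A.6), with $C$ independent of $a$. Fix an absolute $a$ so large that this is at most half the right side of (A.6). Then
$$\delta\mathbb EM_t\ge\int_0^{b^2}\delta g(r)\,dr\ge\xi b/C.$$
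Together with (A.4) and (A.5), this gives $\ell\ge\xi/C$.

(ii) Let $S$ have claim law $\mathcal E_1$. Then $M_t'=\sup_{r\le t}((1-\beta)S_r-cr)\le M_t$ is the maximum for claim law $\mathcal E_{1-\beta}$. Since $(cb^2+b)/(1-\beta)\le b^2+8b$,
$$\mathbb P(M_t'>b)\ge\mathbb P(S_{b^2}>b^2+8b)\ge p_0>0.$$
The constant $p_0$ is absolute: the middle probability is positive and continuous in $b\ge1$, and has a positive limit by the central limit theorem.

By (2.3) and (2.5), $\mathbb EM_r\le3\sqrt r$ and $\mathbb EM_t\le3b$. Markov's inequality provides an absolute $\zeta\in(0,1)$ such that
$$\mathbb P\big(M_t'>b,\ M_{\zeta b^2}\le b,\ M_t\le b/\zeta\big)\ge p_0/2.$$
On this event $M_t'$ is attained at a time $r>\zeta b^2$ with $S_r\ge cr$, so $M_t-M_t'\ge\beta\zeta b^2$. Hence
$$\int_0^{b/\zeta}(\psi_{\mathcal E_1}-\psi_{\mathcal E_{1-\beta}})(u,t,c)\,du=\mathbb E\Big[M_t\wedge\frac b\zeta-M_t'\wedge\frac b\zeta\Big]\ge\frac{p_0\beta\zeta b^2}2.$$
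Dividing by $b/\zeta$ proves (ii). □

**Proof of Proposition 4.** In this proof $C$ may depend on $F$, and expectations are under $F$. Let $G\in\mathcal N(F)$, $\theta>0$ and $c=1+K_F(\theta)/\theta$. Laplace transforms of two laws on $[0,\infty)$ differ by at most their Kolmogorov distance. By (2.5) and $K_G\le2K_F$,
$$\sup_u|\psi_G-\psi_F|(u,\infty,c)\ge\frac16\Big|\frac{K_G(\theta)}{K_F(\theta)}-1\Big|.\tag{A.7}$$

In both cases of the proposition, $F$ is nondegenerate. So there are bounded functions $h_0,h_1$ of bounded support with $\mathbb E[h_j(X)X^l]=\mathbf 1_{(j=l)}$ for $j,l\in\{0,1\}$. For bounded $h$ put
$$\tilde h=h-\mathbb E[h(X)]\,h_0-\mathbb E[Xh(X)]\,h_1.$$
Then $\mathbb E\tilde h(X)=\mathbb EX\tilde h(X)=0$.

Suppose that $\mathbb EX^2=\infty$. Take $h=\frac12\mathbf 1_{(T,\infty)}$ and $dG=(1+\tilde h)\,dF$. For fixed $n$ and large $T$, we have $G\in\mathcal N(F)$ and $\chi^2(G,F)\le1/(2n)$. As $\theta\to0$, $K_G-\frac32K_F=O(\theta^2)$, whereas $K_F/\theta^2\to\infty$ by Fatou's lemma. Hence $K_G/K_F\to3/2$. Now (3.3) and (A.7) give $R_n'\ge1/48$.

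Suppose next that $\mathbb EX^2<\infty=\mathbb EX^4$. Put $v_T=\mathbb E[X^4;X\le T]^{1/2}$ and $h(x)=x^2\mathbf 1_{(x\le T)}/v_T$. Since $\mathbb Eh(X)^2=1$, there is a constant $C_1$, independent of $T$, with
$$\mathbb E\tilde h(X)^2\le C_1^2,\qquad\mathbb EX^2\tilde h(X)\ge v_T-C_1.$$
Let $dG=(1+\tilde h/(2C_1\sqrt n))\,dF$. For fixed $T$ and large $n$, we have $G\in\mathcal N(F)$ and $\chi^2(G,F)\le1/(4n)$. As $\theta\to0$, $K_G/K_F\to\mathbb E_GX^2/\mathbb E_FX^2$. By (3.3) and (A.7),
$$\liminf_n\sqrt n\,R_n'\ge(v_T-C_1)/C.$$
Letting $T\to\infty$ finishes the proof. □

## B Lemmas and proofs

For $0\le\alpha\le1$ write $A_\alpha=(1-\alpha)A_0+\alpha A_1$.

**Lemma 1** *Suppose that Assumption N holds. Then $A_\alpha(s)\ge s^2/(3B)$ for $|s|\le1/B$. If $s_*$ minimizes $A_\alpha$ on $I_k$, then $A_\alpha(s)\ge(s-s_*)^2/(12B)$ on $I_k$. Finally, $|\kappa_j(s)|\ge cs/C$ for $s\ge1/B$ and $c\ge c_0$.*

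*Proof.* The first bound follows from $1-\cos y\ge y^2/3$ for $|y|\le1$. Next, $\sqrt{2A_\alpha(s)}$ is the norm of $e^{isx}-1$ in $L^2((1-\alpha)\nu_0+\alpha\nu_1)$. The triangle inequality gives
$$\sqrt{A_\alpha(s-s_*)}\le\sqrt{A_\alpha(s)}+\sqrt{A_\alpha(s_*)}\le2\sqrt{A_\alpha(s)},$$
which proves the second bound.

By the Cauchy–Schwarz inequality, $|\kappa_j+ics|\le\sqrt{2BA_j}\le\sqrt{2B|\kappa_j|}$. Hence $|\kappa_j|\ge\min\{cs/2,\ c^2s^2/(8B)\}$, which proves the third. □

**Lemma 2** *Suppose that Assumption N holds. For $v>0$ and $l=0,1,2$,*
$$\int_0^{1/B}s^{-l}|D_v|\,ds\le C\epsilon\min\big\{v,\ v^{(l-1)/2}(1+\rho\sqrt v)\big\},\tag{B.1}$$
$$\int_{1/B}^\infty s^{-2}|\Delta|\,ds\le C\epsilon,\qquad\int_{1/B}^\infty s^{-2}|D_v|\,ds\le C\epsilon\min\{v,1\}.\tag{B.2}$$

*Proof.* We have $|D_v|\le v|\Delta|\int_0^1e^{-vA_\alpha}d\alpha$. By Lemma 1, the left side of (B.1) is at most
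$$\epsilon_0v\int_0^{1/B}s^{2-l}\big(1+(\rho/s)^\gamma\big)e^{-vs^2/(3B)}ds.$$
Dropping the exponential gives the first bound, since $\gamma<1$ and $\rho\le1$. Substituting $s=y/\sqrt v$ gives the second.

On $I_k$ we have $|\Delta|\le\epsilon_k\sqrt{A_0}\le\epsilon_k\sqrt{2B}$ and $|D_v|\le v|\Delta|$. Moreover $A_0\le A_\alpha/(1-\alpha)$ and $\sqrt y\,e^{-y/2}\le1$. Lemma 1 therefore gives
$$\int_{I_k}|D_v|\,ds\le\epsilon_k\int_0^1\sqrt{\frac v{1-\alpha}}\int_{I_k}e^{-vA_\alpha/2}\,ds\,d\alpha\le C\epsilon_k.$$
Summing over $k$, with $s^{-2}\le B^2k^{-2}$ on $I_k$, proves (B.2). □

**Lemma 3** *(i) Suppose that $m_1<c$, and let $\omega$ be a nonincreasing step function on $[0,t]$. Then the measure $\int_0^t\mathbb P(Y_r+\omega(r)\in\cdot)\,dr$ has a density bounded by $1/(c-m_1)$.*

*(ii) For either measure in Assumption N, $c\ge c_0$ and $k=0,1,\dots$, the measure $\int_k^{k+1}\mathbb P(Y_r\in\cdot)\,dr$ has a density bounded by $C(1+k)^{-1/2}$.*

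*Proof.* The paths are piecewise linear with slope $-c$. In both parts, the density at $y$ is therefore $1/c$ times the expected number of visits to $y$.

(i) After each visit, with conditional probability $1-m_1/c$, the process $Y$ stays below its current value forever. There is then no further visit, because $\omega$ is nonincreasing. So the expected number of visits is at most $c/(c-m_1)$.

(ii) During $[0,1]$ the number of visits is at most $(N_1+1)\mathbf 1_{(-c\le y\le S_1)}$. Convolving with the law of $Y_k$ bounds the density by
$$c^{-1}\,\mathbb E[(N_1+1)(S_1+c+1)]\,\sup_x\mathbb P(x\le Y_k\le x+1).$$
The factor before the supremum is at most $C$. Esseen's concentration inequality (Petrov, 1975, Chapter III) states that
$$\sup_x\mathbb P(x\le Y_k\le x+B)\le CB\int_0^{1/B}|\mathbb Ee^{isY_k}|\,ds.$$
By Lemma 1, the right side is at most $C(1+k)^{-1/2}$. □

**Lemma 4** *If $\nu(0,\infty)\le B$, then $g(r)=c-c\int_0^rf$, where $0\le f\le B$ and $f$ has total variation at most $4B$ on $[0,\infty)$.*

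*Proof.* Let $\tau_0$ be the ruin time for $u=0$, and let $\bar\nu(y)=\nu(y,\infty)$. Then $g(r)=c\,\mathbb P(\tau_0>r)$, and $\tau_0$ has the possibly defective density
$$f(r)=\mathbb E[\bar\nu(-Y_r);\tau_0>r].$$

First replace $\bar\nu$ by a nonincreasing Lipschitz function $h$ with $0\le h\le B$. The process $Z_r=h(-Y_r)\mathbf 1_{(\tau_0>r)}$ decreases only between claims and at $\tau_0$. Its expected total decrease is at most
$$B+c\int_0^\infty\mathbb E\big[|h'(-Y_r)|;\tau_0>r\big]\,dr.$$
By time reversal on $[0,r]$, the event $\{\tau_0>r\}$ may be replaced here by $\{Y_r=\inf_{v\le r}Y_v\}$. At such times $-Y$ passes through each level at most once, at speed $c$. The displayed quantity is thus at most $B+\int|h'|\le2B$.

Since $Z_r\le Z_0$, the total increase of $Z$ does not exceed its total decrease. Hence $r\mapsto\mathbb EZ_r$ has variation at most $4B$. Finally take $h(y)=j\int_y^{y+1/j}\bar\nu$ and let $j\to\infty$. Then $\mathbb EZ_r\to f(r)$ for each $r$, and pointwise limits preserve the bound on the variation. □

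**Lemma 5** *Let $G$ be a claim law with mean $\mu_G<\infty$. For $t<\infty$ and $\lambda>0$,*
$$0\le\frac{\partial}{\partial\lambda}\psi_{\lambda G}(u,t,c)\le\min\Big\{\sqrt{\frac t\lambda},\ \frac{\mu_G}{(c-\lambda\mu_G)_+}\Big\}.$$

*Proof.* Let $p_k$ be the probability of ruin by time $t$ given $N_t=k$. It does not depend on $\lambda$. The derivative equals
$$\mathbb E\big[(N_t/\lambda-t)\,p_{N_t}\big]=t\,\mathbb E[p_{N_t+1}-p_{N_t}]\ge0.$$
The first expression is at most $\sqrt{t/\lambda}$ by the Cauchy–Schwarz inequality.

The second expression is the integral, with respect to $dr\,G(dx)$, of the probability that an extra claim $x$ at time $r\le t$ turns survival into ruin. This requires $u-x<\sup_{r\le v\le t}Y_v\le u$. For each $r$, the supremum has the law of $Y_r+M'_{t-r}$, where $M'$ is an independent copy of $M$. Suppose $c>\lambda\mu_G$, condition on $M'$, and apply Lemma 3(i) with $\omega(r)=M'_{t-r}$. The integral over $r$ is at most $x/(c-\lambda\mu_G)$. Integration over $x$ finishes the proof. □

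**Lemma 6** *Suppose that $\mu=1$ and $\mathbb EX^2\le L$. For a complex $C^1$ function $h$ on $(0,\infty)$ put $\|h\|_V=\sup|h|+\int|h'|$. For an $F$-integrable function $w$ let*
$$W(w)=\mathbf 1_{(\hat\mu_n\ge1/2)}\sup_{\|h\|_V\le1}\Big|\int hw\,d(F_{emp}/\hat\mu_n-F)\Big|.$$
*Then $\mathbb EW(w)^2\le Cn^{-1}\mathbb E|w(X)|^2$ and $\mathbb EW(w)\le3\,\mathbb E|w(X)|$.*

*Proof.* The second bound follows from $|h|\le1$. For the first, write
$$F_{emp}/\hat\mu_n-F=\hat\mu_n^{-1}\big[(F_{emp}-F)-(\hat\mu_n-1)F\big].$$
The last term is controlled by $\mathbb E(\hat\mu_n-1)^2\le L/n$. Since $h(x)=h(\infty)-\int\mathbf 1_{(x\le y)}h'(y)\,dy$,
$$\sup_{\|h\|_V\le1}\Big|\int hw\,d(F_{emp}-F)\Big|\le\sup_y\Big|\int_{(0,y]}w\,d(F_{emp}-F)\Big|.$$
Symmetrize with independent signs, order the sample, and apply Doob's $L^2$ inequality conditionally on it. This bounds the second moment of the right side by $16\,\mathbb E|w(X)|^2/n$. □
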